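# Total variation bounds for the spectral decomposition of large Gram-type matrices and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenvectors of the Gram matrices of noisy low-rank data are routinely analyzed as if they were the latent loadings and factors. We determine when this is valid for all statistical procedures at once. For a $p\times T$ matrix with smoothly distributed loadings and factors, and jointly sub-Gaussian noise of level $\sigma$ with otherwise arbitrary dependence, the total variation distance between the truncated singular value decomposition and the noiseless matrix is at most of order $\sigma^2(\sqrt T/p+\sqrt p/T)$. For fixed and possibly weak loadings, we obtain an analogous bound for the eigenvectors of the right Gram matrix, jointly with outcome series. It allows nonlinear and nonstationary factors and serially dependent errors with four moments. Both rates are attained, and for fixed loadings no estimator can dispense with the condition $\sqrt T/p\to0$. Applications include inference and forecasting for high-dimensional time series, universality of entire eigenvectors, and inference after matrix denoising.

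*Keywords:* Approximate factor model; generated regressors; Gram-type matrices; high-dimensional time series; principal component analysis; total variation

## 1. Introduction

A $p\times T$ data matrix $Y$ has a left Gram matrix $YY^\top$ and a right Gram matrix $Y^\top Y$. Their leading eigenvectors underlie principal component analysis (PCA), forecasting with many predictors, and matrix denoising. The usual framework is the approximate factor model (Chamberlain and Rothschild [9], Stock and Watson [22])

$$Y=AF^\top+U. \tag{1.1}$$

Here $A$ is the $p\times K$ loading matrix, $F=(f_1,\dots,f_T)^\top$ is the path of a $K$-dimensional latent process, and $U=(u_1,\dots,u_T)$ is noise. The eigenvectors are seldom the end of an analysis. They are passed to a time series model, a test or a learning algorithm, which treats them as if they were $A$ and $F$.

Existing distribution theory describes a few features of the eigenvectors at a time. These include single rows (Bai [3], Agterberg, Lubberts, and Priebe [2], Fan, Yan, and Zheng [12]) and the angle or distance to the target (Koltchinskii and Lounici [19], Bao, Ding, and Wang [7]). Second-stage procedures have likewise been justified one by one. Bai and Ng [4] showed that least squares may ignore the estimation of the factors if $\sqrt T/p\to0$, and Gonçalves and Perron [14] analyzed the bias at the boundary. For smooth extremum estimators, Bai and Ng [5] required $T^{5/8}/p\to0$. The case where $\lambda=\lambda_{\min}(A^\top A)$ grows more slowly than $p$ was studied by Bai and Ng [6] and Jiang, Uematsu, and Yamagata [15,16]. The conditions $\sqrt T/\lambda\to0$ and $p/(\lambda\sqrt T)\to0$ appear for least squares in [16]. Each of these arguments expands one particular statistic.

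Zhang, Zhou, and Wang [23] studied both Gram matrices for dependent data. They left $F$ unnormalized, so that it keeps its own law as a time series, and proposed the eigenvectors of $Y^\top Y$ as a surrogate on which that law can be modeled. In support they compared sample autocorrelations. Their proposal raises a stronger question: does the whole spectral decomposition of the data have the same *law* as that of the signal? If so, no second-stage procedure needs a theory of its own.

Our main contribution is a sharp answer in the total variation distance $d$. Let $[Y]_K$ be the rank-$K$ truncated singular value decomposition (SVD), which encodes the $K$ leading eigenvalues and eigenvectors of both Gram matrices. For smoothly distributed $A$ and $F$, we prove

$$d\big([Y]_K,\,AF^\top\big)\lesssim\sigma^2\Big(\frac{\sqrt T}{p}+\frac{\sqrt p}{T}\Big),$$

up to the probability that $A$ or $F$ is badly conditioned. The noise is jointly sub-Gaussian, and needs no independence, mixing or stationarity in either direction. For fixed loadings we prove a companion bound of order $(p+T)/(\lambda\sqrt T)$ for the right Gram matrix, which covers unit roots, conditional heteroskedasticity and outcome series. Both results concern ordinary PCA on the full sample, with no splitting, randomization or correction. We know of no earlier published bounds of this kind.

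Perturbation bounds alone cannot give these results, since the error in the factor path has squared length of order $\sigma^2T/p$, which may diverge. We instead fix the noise and invert the map from the signal to its estimate in closed form. We then average over the noise. The first-order error cancels because the estimate carries little information about the noise.

Several ingredients have precedents. Small centered measurement errors change a smooth density only at second order (Chesher [10]), and related square root laws are known in steganography and covert communication (Filler, Ker, and Fridrich [13], Bash, Goeckel, and Towsley [8]). Our inverse of the SVD is a form of the orthographic retraction (Absil and Malick [1]). We also use flows of measures (Cruzeiro [11]), the combination of Poincaré inequalities with Fisher information (Johnson and Barron [17]), information bounds on conditional means (Russo and Zou [21]), and Hellinger processes (Kabanov, Liptser, and Shiryaev [18]). The versions needed are proved below.

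Section 2 gives the notation and conditions, Section 3 the main results, and Section 4 the applications. Section 5 concludes. All proofs are in the appendices.

## 2. Notation and preliminary conditions

### 2.1. Notation

We write $|X|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $|X|_4$ for the entrywise $\ell_4$ norm. For a linear map, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm. The $k$th singular value is $s_k$. If $X$ has full column rank, set

$$X^+=X(X^\top X)^{-1},\qquad P_X=XX^{+\top},\qquad P_X^\perp=I-P_X.$$

The distance $d(\xi,\zeta)=\sup_S|\mathbb P(\xi\in S)-\mathbb P(\zeta\in S)|$ compares laws. The columns of $\widehat F/\sqrt T$ are the $K$ leading unit eigenvectors of $[Y^\top Y]_K$, with ties and signs settled by a fixed measurable rule. We assume $p,T\ge K$. Positive constants $C,c$, and those in $\lesssim$, depend only on $K$ and the constant $M\ge2$ below.

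### 2.2. Conditions

The first two conditions are used for the joint analysis of both Gram matrices.

**Condition 2.1.** The matrices $A,F,U$ are independent. Each of $A$ and $F$ has a density $\pi=e^\ell$, with $\ell\in C^2$, such that:

(i) $\operatorname{Var}_\pi g\le M\,\mathbb E_\pi|\nabla g|^2$ for all $g\in C^1\cap L^2(\pi)$;

(ii) $\|\nabla^2\ell(x)\|\le M$ and $|\nabla\ell(x+h)-\nabla\ell(x)-\nabla^2\ell(x)h|\le M|h|_4^2$ for all $x,h$.

This holds for Gaussian laws with covariance eigenvalues bounded above and below. It also holds for independent rows that satisfy a Poincaré inequality and whose log-densities have bounded second and third derivatives. It is preserved by translations, and by linear filters that are bounded on $\ell_2$ and have inverses bounded on $\ell_2$ and $\ell_4$, such as stable invertible VARMA filters.

**Condition 2.2.** For some $\sigma\ge1$ and all $\Delta\in\mathbb R^{p\times T}$, $\ \mathbb E e^{\langle\Delta,U\rangle}\le e^{\sigma^2|\Delta|^2/2}$.

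Any bounded linear image of independent centered sub-Gaussian variables qualifies. The noise may thus be discrete, heteroskedastic and dependent in both directions. Weak signals correspond to growing $\sigma$.

The next two conditions are used for the right Gram matrix with fixed loadings. Let $Z=(z_0,\dots,z_T)$ collect outcomes, covariates or hidden states, with values in standard Borel spaces. The variable $z_0$ holds initial conditions. For $a=(a_1,\dots,a_T)$, let $\partial_a$ be the derivative with respect to $(f_1,\dots,f_T)$ in direction $a$.

**Condition 2.3.** The matrix $A$ is deterministic with $\lambda=\lambda_{\min}(A^\top A)\ge1$, and $(F,Z)$ is independent of $U$. Given its past, $(f_t,z_t)$ has a density $\pi_t=e^{\ell_t}$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure, and $\ell_t$ is $C^2$ in $(f_1,\dots,f_t)$. For every past and every $a$,

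$$\int\big\{|\partial_a\ell_t|^4+|\partial_a^2\ell_t|^2\big\}\pi_t\le\beta_t(a)^4,\qquad \beta_t(a)=\sum_{j\le t}b_{t-j}|a_j|, \tag{2.1}$$

where $b_k>0$ and $\sum_{k\ge0}b_k\sqrt{k+1}\le M$.

No stationarity, mixing or moment condition is placed on the factors. Examples are given in Section 4.1. Some smoothness is necessary: if the factors take the values $\pm1$ and the noise is Gaussian and white, the distances we study equal one. We put

$$L=1+\mathbb E\Big\|\nabla_F^2\sum_t\ell_t\Big\|.$$

**Condition 2.4.** We have $\mathbb EU=0$, $\|\mathbb EU^\top U\|\le Mp$, and $\sum_{m\ge0}\theta_m/\sqrt{m+1}\le M$, where

$$\theta_m=\sup_{t,w}\big\|\mathbb E(w^\top u_t\mid u_1,\dots,u_{t-m})\big\|_{L^4}$$

and $w$ ranges over unit vectors in the column space of $A$.

The last requirement is a mixingale condition. If the $w^\top u_t$ have bounded eighth moments, the inequality of McLeish [20] gives $\theta_m=O(\alpha(m)^{1/8})$ in terms of the strong mixing coefficients. Hence $\alpha(m)=O(m^{-\gamma})$ with $\gamma>4$ suffices.

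## 3. Main results

We begin with the joint law of the leading eigenvalues and of the left and right eigenvectors.

**Theorem 3.1 (Total variation bound for the joint spectral decomposition).** *Let $\varrho$ be the probability that some singular value of $A/\sqrt p$ or $F/\sqrt T$ lies outside $[1/M,M]$. Under Conditions 2.1 and 2.2,*

$$d\big([Y]_K,\,AF^\top\big)\le C\sigma^2\Big(\frac{\sqrt T}{p}+\frac{\sqrt p}{T}\Big)+\varrho .$$

Suppose that $\varrho\to0$. For constant $\sigma$, no test can then distinguish the denoised matrix from a noiseless one when $\sqrt T\ll p\ll T^2$. When $p\asymp T$, the same holds for every $\sigma=o(T^{1/4})$, although each entry of $Y$ may be dominated by noise.

We next fix the loadings. Write $\Lambda=A^\top A$ and $\eta=U^\top A\Lambda^{-1}$, so that $F+\eta$ is the least squares estimate of $F$ when $A$ is known.

**Theorem 3.2 (Total variation bound for the eigenvectors of the right Gram matrix).** *Assume Conditions 2.3 and 2.4. For $\tau>0$, put*

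$$\delta=\frac{\sqrt{L\tau(p+\tau/\lambda)}}{\lambda\sqrt T},\qquad \varrho'=\mathbb P(\|U\|^2>\tau)+\mathbb P\{\lambda_{\min}(F^\top F)<T/M\}.$$

*There is an invertible random $K\times K$ matrix $H$ such that $\widetilde F=\widehat FH$ satisfies $\widetilde F\Lambda\widetilde F^\top=[Y^\top Y]_K$ and*

(i) $d\{(\widetilde F,Z),(F+\eta,Z)\}\le C(\delta+1/\lambda)+\varrho'$;

(ii) $d\{(\widetilde F,Z),(F,Z)\}\le C(\delta+\sqrt T/\lambda)+\varrho'$.

*Moreover, $L\le C\sqrt T$ always holds.*

The standard assumption $\|U\|^2=O_P(p+T)$ of [6,15,16] suggests taking $\tau=M(p+T)$. If also $L\le M$, then (ii) gives

$$d\big\{([Y^\top Y]_K,Z),\,(FA^\top AF^\top,Z)\big\}\le C\,\frac{p+T}{\lambda\sqrt T}+\varrho'. \tag{3.1}$$

The eigenvalues of $\Lambda$ may coincide or have different orders. Thus the rate conditions used for least squares in [16] suffice for every procedure.

For strong factors, $\lambda\asymp p$, less is needed. Let $T\to\infty$ and $\sqrt T/p\to0$, and suppose that the second term of $\varrho'$ vanishes. The bound in (ii) then tends to zero in each of the following cases, where $R\to\infty$ slowly.

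- If $\|U\|^2=O_P(p+T)$, take $\tau=R(p+T)$. Then $\delta\lesssim R\{T^{-1/4}+(\sqrt T/p)^{1/2}\}$, with no assumption on $L$.
- If $L=O(1)$, the fourth-moment bound $\mathbb E|U^\top U|^2\lesssim pT(p+T)$ is enough. Take $\tau=R\sqrt{pT(p+T)}$.

Part (i) reaches beyond this range. In the setting of (3.1) with $\lambda\asymp p$, it identifies PCA with a classical measurement error model as long as $p\gg T^{1/3}$.

**Theorem 3.3 (Optimality).** *Let $K=1$ and $p,T\ge2$. All constants below are absolute.*

(i) *Let $A$ and $F$ be standard Gaussian. For every $\sigma\ge1$ there is Gaussian noise satisfying Condition 2.2 for which*
$$d([Y]_1,AF^\top)\ge c\min\{1,\sigma^2(\sqrt T/p+\sqrt p/T)\}.$$

(ii) *Let $A$ be fixed with $1\le\lambda\le p$, and let $F$ and $U$ be standard Gaussian. Then*
$$d([Y^\top Y]_1,\lambda FF^\top)\asymp\min\{1,(p+T)/(\lambda\sqrt T)\}.$$

(iii) *For every fixed $A$ with $\lambda\ge1$ there are two stationary Gaussian models satisfying Conditions 2.3 and 2.4, with $L\le C$, such that every estimator $\check F$, randomized or not, satisfies in one of them*
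$$d(\operatorname{span}\check F,\operatorname{span}F)\ge c\min\{1,\sqrt T/\lambda\}.$$

Hence, in the setting of (3.1), PCA is a rate-optimal surrogate for the latent process whenever $p\lesssim T$, at every factor strength.

## 4. Applications in high-dimensional statistics

### 4.1. Inference and forecasting for high-dimensional time series

Let $\varepsilon$ denote the bound in Theorem 3.2(ii). Let $F^\circ$ be computed from $FA^\top AF^\top$ in the way that $\widehat F$ is computed from $[Y^\top Y]_K$. This is the normalized version of the true factors used in [15].

**Corollary 4.1.** *Under Conditions 2.3 and 2.4, every measurable map $\psi$ satisfies*
$$d\{\psi(\widehat F,Z),\psi(F^\circ,Z)\}\le\varepsilon.$$
*If $\psi(XQ,Z)=\psi(X,Z)$ for all invertible $Q$, then $F^\circ$ may be replaced by $F$.*

The map $\psi$ may be discontinuous, may have growing dimension, and may include model selection and tuning. The size and power of any test, and the coverage of any confidence set for a fixed parameter, change by at most $\varepsilon$. This covers quantile regression, break and unit root tests, and tree or neural network fits. Since $z_T$ may contain future outcomes, it also covers prediction intervals. For extremum estimators, the condition $T^{5/8}/p\to0$ of [5] becomes $\sqrt T/p\to0$, with smoothness required of the data-generating law instead of the criterion.

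For $K=1$, the corollary applies to the sample autocorrelations and partial autocorrelations at all lags jointly. Theorems 4.3 and 4.4 of [23] compare these quantities with no restriction on $(p,T)$, but a restriction is needed. With a unit-variance ergodic factor, unit white noise, fixed $p$ and $T\to\infty$, the autocorrelations of $\widehat F$ at nonzero lags converge to $\lambda/(\lambda+1)$ times those of $F$. We use no result of [23].

Condition 2.3 holds for the usual time series models.

**Proposition 4.1.** *Let $(f_t,z_t)=m_t+\Sigma_te_t$ have fixed dimension, where $e_t$ is standard Gaussian or multivariate Student and is independent of the past. Let $m_t$ and $\Sigma_t$ be functions of the past that are $C^2$ in the factors. Suppose that $\|\Sigma_t^{-1}\|\le M$ and, with weights as in Condition 2.3,*
$$|\partial_a^jm_t|+|\partial_a^j\Sigma_t|\le\beta_t(a)^j,\qquad j=1,2.$$
*Then (2.1) holds after the weights are multiplied by a constant. Moreover, $L=O(1)$ for Student innovations and $L=O(\log T)$ for Gaussian innovations. The latter improves to $O(1)$ if $m_t$ is affine in the factors and $\Sigma_t$ does not depend on them.*

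This includes factor-augmented vector autoregressions with arbitrary roots and breaks, invertible VARMA models, and nonlinear autoregressions with two bounded derivatives. It also includes GARCH(1,1) factors, whose volatility is the Euclidean norm of a vector made of a positive constant and geometrically weighted past values.

### 4.2. Spectral properties of large Gram matrices

Theorem 3.2 yields universality for entire eigenvectors.

**Corollary 4.2.** *In Theorem 3.2, let the $f_t$ be independent $N(0,I_K)$ vectors, and give the columns of $\widehat F$ independent random signs. Then the joint law of the $K$ leading eigenvalues of $Y^\top Y$ and of $\widehat F/\sqrt T$ is within $\varepsilon$ of the joint law of the eigenvalues of a $\mathrm{Wishart}_K(T,\Lambda)$ matrix and an independent uniformly distributed orthonormal $K$-frame in $\mathbb R^T$.*

The noise need not have any rotational symmetry, or even a density.

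### 4.3. Inference after low-rank matrix denoising

Theorem 3.1 transfers Berry–Esseen bounds from noiseless to denoised data.

**Corollary 4.3.** *Under Conditions 2.1 and 2.2, suppose that a real statistic $\psi(AF^\top)$ is within $r$ of a given law in Kolmogorov distance. Then $\psi([Y]_K)$ is within $r+C\sigma^2(\sqrt T/p+\sqrt p/T)+\varrho$ of that law.*

The statistic may use both sides of the decomposition, as in biclustering. For $p\asymp T$ and constant $\sigma$, the cost of denoising is $O(T^{-1/2})+\varrho$, the order of the classical Berry–Esseen error.

## 5. Conclusions

For smoothly distributed signals, the leading spectral decomposition of the two Gram matrices has the law of its noiseless counterpart, up to an error whose order we have determined. Separate analyses of second-stage procedures can therefore be replaced by one bound. The results compare laws, so they do not cover functions of the estimate and the true signal together, such as the estimation error. They also require a fixed number of factors and noise that is independent of the signal.

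## Appendix A: Proofs of the main results

The proofs use Lemmas C.1–C.3 of Appendix C.

### A.1. Proof of Theorem 3.1

By transposition, assume $p\le T$. Put $\epsilon=\sigma^2\sqrt T/p$. We may assume $\epsilon\le c$ for a small $c$. Each of $\sigma\sqrt T/p$, $\sigma^2/\sqrt p$ and $\sigma^2/\sqrt T$ is at most $\epsilon$.

A union bound over $1/4$-nets of the two unit spheres gives $\|U\|\le C\sigma\sqrt T$ with probability at least $1-e^{-T}$. We condition on this event throughout. This changes the distance by at most $e^{-T}\le\epsilon$, preserves independence, and leaves

$$\mathbb Ee^{\langle\Delta,U\rangle}\le2e^{\sigma^2|\Delta|^2/2},\qquad \mathbb E\langle\Delta,U\rangle^4\lesssim\sigma^4|\Delta|^4. \tag{A.1}$$

Fix a smooth compactly supported function $\chi$ on the positive definite $K\times K$ matrices, equal to one when all eigenvalues lie in $[(2M)^{-2},(2M)^2]$. For $X\in\mathbb R^{n\times K}$, set $\Gamma(X)=\chi(X^\top X/n)X^+$, extended by zero. By scaling,

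$$\|D^j\Gamma\|\lesssim n^{-(j+1)/2},\qquad j=0,1,2. \tag{A.2}$$

*Step 1: Inverting the SVD.* Define

$$\Psi(B,G)=\big(B-U\Gamma(G),\ G-U^\top\Gamma(B)\big).$$

Since $\|D\Psi-I\|\le C\sigma\sqrt T/p\le1/3$, this is a diffeomorphism. Let $(B,G)=\Psi^{-1}(A,F)$ and $N=\Gamma(B)^\top U\Gamma(G)$. Then

$$|B-A|\lesssim\sigma,\qquad |G-F|\lesssim\sigma\sqrt{T/p},\qquad |N|\lesssim\sigma/\sqrt p. \tag{A.3}$$

Put $A^*=A(I-N)^{-1}$ and $Y^*=A^*F^\top+U$.

Outside the event defining $\varrho$, (A.3) shows that $\Gamma(B)=B^+$ and $\Gamma(G)=G^+$. Then $F^\top G^+=B^{+\top}A=I-N$, and hence

$$Y^*G^+=B,\qquad B^{+\top}Y^*=G^\top.$$

So the row and column spaces of $Y^*-BG^\top$ are orthogonal to those of $BG^\top$. Also $s_{K+1}(Y^*)\le\|U\|<s_K(BG^\top)$, because the last quantity is of order $\sqrt{pT}$. Therefore

$$\mathbb P\big([Y^*]_K\ne BG^\top\big)\le\varrho. \tag{A.4}$$

*Step 2: Replacing $Y^*$ by $Y$.* Fix $U$ and consider $v(A,F)=(AN(I-N)^{-1},0)$. By (A.2), $\|DN\|\lesssim\sigma/p$ as a function of $(A,F)$. Moreover, $|A|\lesssim\sqrt p$ wherever $N$ or $DN$ is nonzero.

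Differentiating the factor $A$ in $v$ gives a map with operator norm $O(|N|)$ and Hilbert–Schmidt norm $O(\sqrt p|N|)$. Differentiating $N$ gives a map of rank at most $K^2$ and norm $O(\sigma/\sqrt p)$. Thus Lemma C.1 applies with $\omega=C\sqrt p|N|$ and $\kappa=C\sigma/\sqrt p$.

By (A.2) and (A.3), $|N-\Gamma(A)^\top U\Gamma(F)|\lesssim\sigma^2/p$. By independence and (A.1), $\mathbb E|\Gamma(A)^\top U\Gamma(F)|^2\lesssim\sigma^2/(pT)$. Hence $\mathbb E\omega^2\lesssim\epsilon^2$, and averaging over $U$ gives $d(Y,Y^*)\lesssim\epsilon$.

In view of (A.4), it remains to bound

$$d\{(B,G),(A,F)\}\le d(B,A)+\mathbb E\,d\{\mathcal L(G\mid B),\pi_F\}, \tag{A.5}$$

where $\pi_A=e^{\ell_A}$ and $\pi_F=e^{\ell_F}$ are the densities of $A$ and $F$.

*Step 3: The law of $B$.* Put $\xi=U\Gamma(F)$ and $B_0=A+\xi$. For fixed $(F,U)$ we have $B_0=B+v(B)$, where now

$$v(B)=U\big\{\Gamma(F)-\Gamma(F+U^\top\Gamma(B))\big\}.$$

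Here $|v|\lesssim\sigma^2/\sqrt p$ and $\|Dv\|\lesssim\sigma^2/p$, so $\|Dv\|_{\rm HS}\lesssim\sigma^2/\sqrt p$. The conditional law of $B_0$ is a translate of $\pi_A$. Lemma C.1 gives $d(B,B_0)\lesssim\epsilon$.

The matrix $\xi$ is bounded and independent of $A$. It satisfies (A.1) with $s^2=C\sigma^2/T$ in place of $\sigma^2$. The density $q$ of $B_0$ has score $\mathbb E\{\nabla\ell_A(B_0-\xi)\mid B_0\}$, so

$$|\nabla\log q(B_0)-\nabla\ell_A(B_0)|\le M|\mathbb E(\xi\mid B_0)|+M\,\mathbb E(|\xi|_4^2\mid B_0).$$

Lemma C.2(ii) and (iii) give $\mathbb E|\mathbb E(\xi\mid B_0)|^2\lesssim s^2(s^2p+1)$. Also $\mathbb E|\xi|_4^4\lesssim s^4p$. By Lemma C.2(i), $d(B_0,A)\lesssim s^2\sqrt p+s\lesssim\epsilon$.

*Step 4: The information in $(B,G)$ about $U$.* The map $w=\mathrm{id}-\Psi^{-1}$ has $\|Dw\|\le1/2$. By (A.3) and $|U|\le\sqrt p\|U\|$, both $|w|$ and $\|Dw\|_{\rm HS}$ are $O(\sigma\sqrt{T/p})$. Lemma C.2(ii) and (iii) show that $\bar U=\mathbb E(U\mid B,G)$ satisfies

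$$\mathbb E|\bar U|^2\lesssim\sigma^4T/p. \tag{A.6}$$

*Step 5: The law of $G$ given $B$.* Given $U$, the density of $(B,G)$ is

$$q_U=\pi_A(B-U\Gamma(G))\,\pi_F(G-U^\top\Gamma(B))\,\det(I-\mathcal K),$$

where $\mathcal K=U\circ D\Gamma(G)\circ U^\top\circ D\Gamma(B)$ acts on $\mathbb R^{p\times K}$. We have $\|\mathcal K\|\lesssim\sigma^2/p$. The derivative of $\mathcal K$ in a unit $G$-direction has norm $O(\sigma^2/(p\sqrt T))$. Taking a trace in dimension $pK$ gives $|\nabla_G\log\det(I-\mathcal K)|\lesssim\sigma^2/\sqrt T$.

The first factor of $q_U$ contributes $-D\Gamma(G)^*U^\top\nabla\ell_A(A)$ to $\nabla_G\log q_U$, where the star denotes the adjoint. Replacing $A$ by $B$ here costs $O(\sigma^2/\sqrt T)$. Applying Condition 2.1(ii) to the second factor, we obtain

$$\nabla_G\log q_U-\nabla\ell_F(G)=-\nabla^2\ell_F(G)\,U^\top\Gamma(B)-D\Gamma(G)^*U^\top\nabla\ell_A(B)+\mathcal R, \tag{A.7}$$

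with $|\mathcal R|\lesssim|U^\top\Gamma(B)|_4^2+\epsilon$. By (A.3), $|U^\top\{\Gamma(B)-\Gamma(A)\}|\lesssim\epsilon$. By (A.1), $\mathbb E|U^\top\Gamma(A)|_4^4\lesssim T\sigma^4/p^2$. Hence $\mathbb E|\mathcal R|^2\lesssim\epsilon^2$.

The score of $\mathcal L(G\mid B)$ is $\mathbb E(\nabla_G\log q_U\mid B,G)$. Differentiation under the expectation is allowed because $U$ is bounded. The first two terms on the right of (A.7) are linear in $U$, with coefficients determined by $(B,G)$. So this score differs from $\nabla\ell_F(G)$ by at most

$$C|\bar U|\big\{p^{-1/2}+|\nabla\ell_A(B)|/T\big\}+\mathbb E(|\mathcal R|\mid B,G).$$

Lemma C.2(ii) and (A.3) give $\mathbb E|\nabla\ell_A(B)|^2\lesssim p$. Apply Lemma C.2(i) given $B$, then the Cauchy–Schwarz inequality in $B$, and then (A.6). The last term of (A.5) is at most

$$C\sigma^2\sqrt{T/p}\,\big(p^{-1/2}+\sqrt p/T\big)+C\epsilon\lesssim\epsilon.\qquad\blacksquare$$

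### A.2. Proof of Theorem 3.2

Put $G=F+\eta$ and $W=U^\top P_A^\perp U$. Since $P_AY=AG^\top$,

$$Y^\top Y=G\Lambda G^\top+W. \tag{A.8}$$

Let $\epsilon=|W|/(\lambda T)$. For a small $c$, let

$$\mathcal E=\{\|U\|^2\le\tau,\ |\eta|^2\le T/(16M),\ \epsilon\le c\}.$$

Condition 2.4 gives $\mathbb E|\eta|^2\lesssim T/\lambda$. If $\|U\|^2\le\tau$, then $W^2\preceq\tau W\preceq\tau U^\top U$. Therefore

$$\big\|\mathbb E(W^2;\|U\|^2\le\tau)\big\|\le M\tau p,\qquad \mathbb E(\epsilon;\|U\|^2\le\tau)\lesssim\delta. \tag{A.9}$$

By Markov's inequality, $\mathbb P(\mathcal E^c)\le\mathbb P(\|U\|^2>\tau)+C(\delta+1/\lambda)$. In Steps 1 and 2 we fix $U$ in $\mathcal E$.

*Step 1: Inverting the eigendecomposition.* Let $\chi_0$ be smooth with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $X\in\mathbb R^{T\times K}$, put $\chi(X)=\chi_0\{T|X^+|^2/(4KM)\}$, extended by zero. Then $\chi$ is smooth, and $\chi(X)=1$ if $s_K(X)^2\ge T/(4M)$. On its support, define

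$$V=WX^+\Lambda^{-1},\quad N=X^{+\top}V,\quad R=(I-N)^{-1/2},\quad \Psi(X)=(X-V)R.$$

There $|X^+|\lesssim T^{-1/2}$, $|V|\lesssim\epsilon\sqrt T$ and $|N|\lesssim\epsilon$, so $R$ is defined by its power series.

Since $N\Lambda$ is symmetric, $R\Lambda=\Lambda R^\top$. Also $(X-V)^\top X^+=I-N^\top$. Thus

$$\{\Psi(X)\Lambda\Psi(X)^\top+W\}X^+=(X-V)\Lambda+WX^+=X\Lambda .$$

So the symmetric matrix in braces agrees with $X\Lambda X^\top$ on the column space of $X$. Its $K$ eigenvalues on that space are at least $\lambda s_K(X)^2>\|W\|$. By Weyl's inequality, at most $K$ of its eigenvalues exceed $\|W\|$. Hence

$$[\Psi(X)\Lambda\Psi(X)^\top+W]_K=X\Lambda X^\top. \tag{A.10}$$

*Step 2: Derivative bounds.* Write $R-I=N\phi(N)$, with $\phi$ analytic near zero. Then

$$v_0(X):=\Psi(X)-X=P_XV\phi(N)-VR,\qquad |v_0|\lesssim|V|.$$

In direction $\Delta$,

$$DX^+=P_X^\perp\Delta(X^\top X)^{-1}-X^+\Delta^\top X^+,\qquad (DP_X)V=P_X^\perp\Delta N+X^+\Delta^\top P_X^\perp V.$$

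The first formula gives $\|DX^+\|\lesssim1/T$. It follows that $\|DV\|_{\rm HS}\lesssim\epsilon$ and $|\nabla\chi|\lesssim T^{-1/2}$. It also follows that the derivatives of $N$, $R$ and $\phi(N)$ have norm $O(\epsilon/\sqrt T)$. These three derivatives have rank at most $K^2$.

In the second formula, the first summand has operator norm $O(\epsilon)$ and Hilbert–Schmidt norm at most $\sqrt T|N|\lesssim|V|$. The other summand has norm $O(\epsilon)$ and rank at most $K^2$.

Put $v=\chi v_0$ and $\omega=C\chi|V|$. The product rule now gives

$$|v|\le\omega\lesssim\epsilon\sqrt T,\qquad \|Dv\|+\operatorname{Lip}(\omega)\lesssim\epsilon,\qquad \|Dv\|_{\rm HS}\le C\epsilon+\omega.$$

So Lemma C.1 applies to $v$.

*Step 3: Comparing the laws.* Let $X=(\mathrm{id}+v)^{-1}(G)$ on $\mathcal E$, and $X=G$ otherwise. Given $(U,Z)$, the law of $G$ is a translate of $\mathcal L(F\mid Z)$. Lemma C.1 and Jensen's inequality give

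$$d\{(X,Z),(G,Z)\}\lesssim\delta+\Big[\mathbb E\Big\{\Big(1+\Big\|\nabla_F^2\sum_t\ell_t\Big\|\Big)\omega(G)^2;\ \mathcal E\Big\}\Big]^{1/2}.$$

From $G^+=P_FG^++P_F^\perp\eta(G^\top G)^{-1}$ we get, on $\mathcal E$,

$$\omega(G)\lesssim\frac{|WP_F|}{\lambda\sqrt T}+\frac{\tau|\eta|}{\lambda T}.$$

By independence and (A.9), $\mathbb E\{\omega(G)^2\mathbf 1_{\mathcal E}\mid F,Z\}\lesssim\delta^2/L$. Hence $d\{(X,Z),(G,Z)\}\lesssim\delta$.

On $\mathcal E\cap\{\lambda_{\min}(F^\top F)\ge T/M\}$ we have $|X-F|\le\frac12\sqrt{T/M}$. Then $\chi(X)=1$ and $\Psi(X)=G$, so (A.8) and (A.10) give $[Y^\top Y]_K=X\Lambda X^\top$. Set $\widetilde F=X$ on this event. Elsewhere, write $[Y^\top Y]_K=\widehat F\widehat D\widehat F^\top$ and set $\widetilde F=\widehat F\widehat D^{1/2}\Lambda^{-1/2}$. Since $G$ has a density, $[Y^\top Y]_K$ has rank $K$ almost surely. So in both cases $\widetilde F=\widehat FH$ with $H$ invertible. This proves (i), and (ii) follows from Lemma C.3.

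Finally, let $a,a'$ be unit coordinate directions at times $i,j\le t$. Apply (2.1) to $a/b_{t-i}\pm a'/b_{t-j}$ and polarize, which gives $\|\partial_a\partial_{a'}\ell_t\|_{L^2}\le2b_{t-i}b_{t-j}$. In each row of $\nabla_F^2\sum_t\ell_t$, the $L^2$ norms of the entries therefore sum to at most $2KM^2$. The expected squared Frobenius norm is $O(T)$, so $L\lesssim\sqrt T$. $\blacksquare$

### A.3. Proof of Theorem 3.3

Let $R_n$ be the ratio of two independent $\chi^2_n$ variables. The density of $\log R_n$ is proportional to $\cosh^{-n}(y/2)$, so it is at least $c\sqrt n$ for $|y|\le n^{-1/2}$. Hence

$$\mathbb P\{(1+x)R_n>1\}-\tfrac12\ge c\min(1,x\sqrt n),\qquad x>0. \tag{A.11}$$

(i) By transposition, assume $p\le T$. Let $n=\lfloor T/2\rfloor$. Take independent $N(0,\sigma^2)$ noise in the first $n$ columns and no noise elsewhere. For a matrix $X$, let $\psi(X)$ be the squared norm of its first $n$ columns minus that of the next $n$. Then $\mathbb P\{\psi(AF^\top)>0\}=1/2$.

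Split $F$ into the corresponding blocks $F_1,F_2$ and a possibly empty remainder $F_3$. Let $\hat u$ be the leading left singular vector of $Y$, and put $w=A/|A|$. Since $s_1(Y)\ge|Y^\top w|$,

$$\psi([Y]_1)=s_1(Y)^2-\langle\hat u,A\rangle^2\big(2|F_2|^2+|F_3|^2\big)\ge\big||A|F_1+\sigma\xi\big|^2-|A|^2|F_2|^2,$$

where $\xi$ is standard Gaussian and independent of $(A,F)$. Given $A$, apply (A.11) with $x=\sigma^2/|A|^2$. The claim follows because $\mathbb P(|A|^2\le2p)\ge1/2$.

(ii) The upper bound is (3.1), since $L=2$ and $\varrho'\le Ce^{-cT}$ for a large absolute $M$. For the lower bound, $G$ and $W$ in (A.8) are independent. The Rayleigh quotient at $G$ shows that $s_1(Y)^2\ge(\lambda+1)S+S'$, with independent $S\sim\chi_T^2$ and $S'\sim\chi_{p-1}^2$. Therefore

$$\mathbb P\{s_1(Y)^2>\lambda T\}-\mathbb P(\lambda|F|^2>\lambda T)\ge\mathbb P\{0\le T-S<(S+S')/\lambda\}.$$

Now $\mathbb P(S'\ge p/2)\ge c$. On $[T-\sqrt T/2,T]$ we have $S\ge T/2$, and the density of $S$ is at least $c/\sqrt T$. This gives the claim.

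(iii) Let $F^0$, $U^0$ and $(e_t)$ be independent and standard Gaussian, and put $\zeta_t=e_t+e_{t-1}$. The models

$$(F,U)=(F^0,\ U^0+\lambda^{-1/2}A\zeta^\top)\qquad\text{and}\qquad(F,U)=(F^0+\lambda^{-1/2}\zeta,\ U^0)$$

give the same $Y$. In both, the noise is one-dependent and satisfies Condition 2.4. The factor is a Gaussian moving average of order at most one, with lag-one correlation at most $1/3$ and innovation variance at least one. Proposition 4.1 applies with $z_0$ equal to its infinite past.

The covariance matrix of $\zeta$ has eigenvalues $2+2\cos\{j\pi/(T+1)\}$. Let $P_+$ and $P_-$ project onto its top and bottom $n=\lfloor(T+1)/3\rfloor$ eigenvectors. The corresponding eigenvalues are at least $3$ and at most $1$, respectively. The ratio $|P_+F|^2/|P_-F|^2$ depends only on $\operatorname{span}F$. It has the law of $R_n$ in the first model, and it stochastically dominates $\{1+2/(\lambda+1)\}R_n$ in the second. By (A.11), the two laws of $\operatorname{span}F$ are at distance at least $c\min(1,\sqrt T/\lambda)$. Since $\check F$ has the same law in both models, the triangle inequality completes the proof. $\blacksquare$

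## Appendix B: Proofs for Section 4

The three corollaries hold because measurable maps do not increase total variation. Corollary 4.2 also uses two facts: the law of $F\Lambda F^\top$ is invariant under orthogonal conjugation, and its nonzero eigenvalues are those of $\Lambda^{1/2}F^\top F\Lambda^{1/2}$.

*Proof of Proposition 4.1.* Let $\varphi$ be the log-density of the innovation. Then $\ell_t=\varphi(e)-\log|\det\Sigma_t|$, with $e=\Sigma_t^{-1}\{(f_t,z_t)-m_t\}$. Differentiating $\Sigma_te=(f_t,z_t)-m_t$ twice gives $|\partial_a^je|\le C'\beta_t(a)^j(1+|e|)$ for $j=1,2$. Hence

$$|\partial_a^j\ell_t|\le C'\beta_t(a)^j\,k(e),\qquad k(e)=1+(1+|e|)|\nabla\varphi(e)|+(1+|e|)^2\|\nabla^2\varphi(e)\|.$$

The function $k$ is bounded in the Student case and is $O(1+|e|^2)$ in the Gaussian case. This gives (2.1). By Young's inequality,

$$\sum_t\beta_t(a)^2\le M^2|a|^2, \tag{B.1}$$

so $L=O(\mathbb E\max_tk(e_t))$. In the last case of the proposition, $\partial_a^2\ell_t=-|\partial_ae|^2=O(\beta_t(a)^2)$. $\blacksquare$

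## Appendix C: Technical lemmas

**Lemma C.1.** *Let $X$ have density $\pi=e^\ell$ on $\mathbb R^n$, with $\ell\in C^2$. Let $v$ be smooth, with $\|Dv\|\le1/2$, $|v|\le\omega$ and $\|Dv\|_{\rm HS}\le\kappa+\omega$. Here $\kappa\ge0$ is a constant and $\omega$ is bounded and $1/2$-Lipschitz. Then $\Phi=\mathrm{id}+v$ is a diffeomorphism, and*

$$d(\Phi(X),X)=d(\Phi^{-1}(X),X)\le\kappa+3\big[\mathbb E\{(1+\|\nabla^2\ell(X)\|)\,\omega(X)^2\}\big]^{1/2}.$$

*Proof.* For a smooth field $w$, put $\mathcal Dw=\operatorname{div}w+\langle\nabla\ell,w\rangle$. If $w$ has compact support, two integrations by parts give the classical identity

$$\mathbb E(\mathcal Dw)^2=-\mathbb E\langle w,\nabla\mathcal Dw\rangle=\mathbb E\operatorname{tr}\{(Dw)^2\}-\mathbb E\langle w,\nabla^2\ell\,w\rangle.$$

By cutting off and using Fatou's lemma, every bounded smooth $w$ satisfies

$$\mathbb E(\mathcal Dw)^2\le\mathbb E\|Dw\|_{\rm HS}^2+\mathbb E\big(\|\nabla^2\ell\|\,|w|^2\big). \tag{C.1}$$

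For $s\in[0,1]$, the map $\Phi_s=\mathrm{id}+sv$ is a diffeomorphism by the contraction principle. Put $w_s=v\circ\Phi_s^{-1}$. If $x=\Phi_s(y)$, then $\omega(y)\le\omega(x)+\omega(y)/2$. Hence $|w_s|\le2\omega$ and $\|Dw_s\|_{\rm HS}\le2\kappa+4\omega$.

The density of $\Phi_s^{-1}(X)$ is $(\pi\circ\Phi_s)\det D\Phi_s$. Its derivative in $s$ is $\{(\pi\mathcal Dw_s)\circ\Phi_s\}\det D\Phi_s$, whose $L^1$ norm is $\mathbb E|\mathcal Dw_s|$. Integrate over $s$ and apply (C.1). The two distances are equal because $\Phi$ is a bijection. $\blacksquare$

**Lemma C.2.** *Let $X$ have a density $\pi=e^\ell$ on $\mathbb R^n$, with $\ell\in C^2$.*

(i) *If $\pi$ satisfies Condition 2.1(i) and $q$ is a positive $C^1$ density, then $d(q,\pi)^2\le\frac M4\mathbb E_q|\nabla\log q-\nabla\ell|^2$.*

(ii) *If $\|\nabla^2\ell\|\le M$, then $\mathbb E|\nabla\ell(X)|^2\le Mn$. If also $w$ is smooth and bounded with $\|Dw\|\le1/2$, then*
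$$\mathrm{KL}\{\mathcal L(X-w(X))\,\|\,\pi\}\le\tfrac M2\sup|w|^2+\sup\|Dw\|_{\rm HS}^2.$$

(iii) *If $\mathbb Ee^{\langle\Delta,\xi\rangle}\le2e^{s^2|\Delta|^2/2}$ for all $\Delta$, then every random vector $X'$ in $\mathbb R^n$ satisfies*
$$\mathbb E|\mathbb E(\xi\mid X')|^2\le2s^2\big[\mathbb E\,\mathrm{KL}\{\mathcal L(X'\mid\xi)\,\|\,\pi\}+\log2\big].$$

*Proof.* (i) Use $d(q,\pi)^2\le1-(\int\sqrt{q\pi})^2=\operatorname{Var}_\pi\sqrt{q/\pi}$ and the Poincaré inequality.

(ii) The first claim is (C.1) for constant fields. The divergence equals

$$\mathbb E\{\ell(X)-\ell(X-w)-\log\det(I-Dw)\}\le\mathbb E\{\mathcal Dw+\tfrac M2|w|^2+\|Dw\|_{\rm HS}^2\},$$

and $\mathbb E\mathcal Dw=0$.

(iii) Let $m=\mathbb E(\xi\mid X')$. The variational formula for relative entropy gives

$$\langle\Delta,m\rangle\le\mathrm{KL}\{\mathcal L(\xi\mid X')\,\|\,\mathcal L(\xi)\}+\log2+s^2|\Delta|^2/2.$$

Take $\Delta=m/s^2$ and average. The mean of the divergence is the mutual information of $\xi$ and $X'$, which is at most $\mathbb E\,\mathrm{KL}\{\mathcal L(X'\mid\xi)\|\pi\}$. $\blacksquare$

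**Lemma C.3.** *Under Conditions 2.3 and 2.4, $\ d\{(F+\eta,Z),(F,Z)\}\lesssim\sqrt T/\lambda$.*

*Proof.* Write $\eta_t=\Lambda^{-1}A^\top u_t$ and $g_t=f_t+\eta_t$. Let $\mathcal G_t$ be generated by $z_0$ and $(g_s,z_s)_{s\le t}$. Let $\mathcal U_r=\sigma(u_1,\dots,u_r)$, which is trivial for $r\le0$. Then $\|\mathbb E(\eta_t\mid\mathcal U_{t-m})\|_{L^4}\le K\theta_m/\sqrt\lambda$.

*Step 1: A short window reveals little about the noise.* The integral of $\pi_t$ remains one when its factor arguments are moved in direction $a$. By (2.1), $\int|\partial_a^2\pi_t|\le2\beta_t(a)^2$. Taylor's formula then gives $\int\partial_a\pi_t=0$, so the $\partial_a\ell_t$ are martingale differences.

Fix $0\le r\le t$, and condition on $\mathcal U_r$ and on the history of $(F,Z)$ up to time $r$. Write $\mathbb E_r$ for this conditional expectation. Let $q_a$ be the conditional density of $(f_s+a_s,z_s)_{r<s\le t}$. By orthogonality and (B.1), this location family has Fisher information at most $M^2I$. Hence

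$$\int(\sqrt{q_a}-\sqrt{q_{a'}})^2\le\frac{M^2}4\sum_{r<s\le t}|a_s-a_s'|^2.$$

Let $\xi$ be a function of $U$ with $\mathbb E(\xi\mid\mathcal U_r)=0$, and let $(\xi',\eta')$ be a conditionally independent copy of $(\xi,\eta)$. Since $\mathbb E_r(\xi q_\eta)=\frac12\mathbb E_r\{(\xi-\xi')(q_\eta-q_{\eta'})\}$, the Cauchy–Schwarz inequality gives

$$\frac{|\mathbb E_r(\xi q_\eta)|^2}{\mathbb E_rq_\eta}\le\mathbb E_r\big\{|\xi-\xi'|^2(\sqrt{q_\eta}-\sqrt{q_{\eta'}})^2\big\}.$$

By Bayes' formula, the integral of the left side is the conditional second moment of the posterior mean of $\xi$ given the window $(g_s,z_s)_{r<s\le t}$. The window and the conditioning together contain $\mathcal G_t$. Taking expectations and using Hölder's inequality, we get

$$\|\mathbb E(\xi\mid\mathcal G_t)\|_{L^2}\lesssim\|\xi\|_{L^4}\sqrt{(t-r)/\lambda}. \tag{C.2}$$

*Step 2: The posterior mean of the noise is of second order.* Let $m_0=0$ and $m_l=2^{l-1}$ for $l\ge1$. For $j\le t$, write $\eta_j$ as the finite sum of

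$$\xi_l=\mathbb E(\eta_j\mid\mathcal U_{j-m_l})-\mathbb E(\eta_j\mid\mathcal U_{j-2^l}),\qquad l\ge0.$$

Apply (C.2) to $\xi_l$ at time $t-1$, with $r=(j-2^l)_+$. Since $\theta_m$ is nonincreasing,

$$\|\mathbb E(\eta_j\mid\mathcal G_{t-1})\|_{L^2}\lesssim\frac{\sqrt{t-j+1}}\lambda\sum_l2^{l/2}\theta_{m_l}\lesssim\frac{\sqrt{t-j+1}}\lambda. \tag{C.3}$$

*Step 3: One-step Hellinger distances.* Write $\mathbb E'=\mathbb E(\cdot\mid\mathcal G_{t-1})$. For $s\in[0,1]$, put

$$\rho_s(f,z)=\pi_t\big(f-s\eta_t,\,z\ \big|\ (g_j-s\eta_j,z_j)_{j<t},\,z_0\big)^{1/4}.$$

The conditional density of $(g_t,z_t)$ given $\mathcal G_{t-1}$ is $\mathbb E'\rho_1^4$. The conditional density of the noiseless process at the same history is $\rho_0^4$. Let $h_t=\|(\mathbb E'\rho_1^4)^{1/2}-\rho_0^2\|_2$, where $\|\cdot\|_q$ refers to integration over $(f,z)$.

With $\beta=\beta_t(\eta)$, (2.1) gives

$$\|\rho_1-\rho_0\|_4\le\beta/4,\qquad\|\partial_s^2\rho_s^2\|_2\le\tfrac34\beta^2.$$

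The derivative $\partial_s\rho_s^2$ at $s=0$ is linear in $\eta$, with $\mathcal G_{t-1}$-measurable coefficients. Taylor's formula therefore gives

$$\|\mathbb E'\rho_1^2-\rho_0^2\|_2\le\tfrac12\beta_t(\mathbb E'\eta)+\tfrac38\mathbb E'\beta^2.$$

If a random variable $\rho$ has mean $m$ and $y=\|\rho-m\|_{L^4}$, expanding the fourth power shows that $\mathbb E\rho^4\le(m^2+4y^2)^2$. Thus, pointwise in $(f,z)$,

$$0\le(\mathbb E'\rho_1^4)^{1/2}-\mathbb E'\rho_1^2\le16\,(\mathbb E'|\rho_1-\rho_0|^4)^{1/2}.$$

Combining these bounds gives $h_t\le\frac12\beta_t(\mathbb E'\eta)+2(\mathbb E'\beta^4)^{1/2}$. By (C.3) and the summability of $b_k\sqrt{k+1}$, we obtain $\mathbb Eh_t^2\lesssim\lambda^{-2}$.

*Step 4: Summation.* Let $1+\gamma_t$ be $\rho_0^2/(\mathbb E'\rho_1^4)^{1/2}$ evaluated at $(g_t,z_t)$. Then $\mathbb E'\gamma_t=-h_t^2/2$ and $\mathbb E'\gamma_t^2=h_t^2$. With $\Pi=\prod_t(1+\gamma_t)$, the likelihood ratio of the noiseless law to the noisy law is $\Pi^2$. We have

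$$(1-\Pi)_+\le\Big|\sum_t\gamma_t\Big|+4\sum_t\gamma_t^2.$$

This is trivial if $\sum_t\gamma_t^2\ge1/4$. Otherwise it follows from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. With $S=\sum_t\mathbb Eh_t^2\lesssim T/\lambda^2$, the distance is

$$\mathbb E(1-\Pi^2)_+\le2\,\mathbb E(1-\Pi)_+\le2\sqrt S+9S.$$

Since the distance is also at most one, it is $O(\sqrt S)$. $\blacksquare$

## References

[1] Absil, P.-A. and Malick, J. (2012). Projection-like retractions on matrix manifolds. *SIAM J. Optim.* **22** 135–158.

[2] Agterberg, J., Lubberts, Z. and Priebe, C.E. (2022). Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. *IEEE Trans. Inf. Theory* **68** 4618–4650.

[3] Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* **71** 135–171.

[4] Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* **74** 1133–1150.

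[5] Bai, J. and Ng, S. (2008). Extremum estimation when the predictors are estimated from large panels. *Ann. Econ. Finance* **9** 201–222.

[6] Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *J. Econometrics* **235** 1893–1916.

[7] Bao, Z., Ding, X. and Wang, K. (2021). Singular vector and singular subspace distribution for the matrix denoising model. *Ann. Statist.* **49** 370–392.

[8] Bash, B.A., Goeckel, D. and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.* **31** 1921–1930.

[9] Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* **51** 1281–1304.

[10] Chesher, A. (1991). The effect of measurement error. *Biometrika* **78** 451–462.

[11] Cruzeiro, A.B. (1983). Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *J. Funct. Anal.* **54** 206–227.

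[12] Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

[13] Filler, T., Ker, A.D. and Fridrich, J. (2009). The square root law of steganographic capacity for Markov covers. *Proc. SPIE* **7254**.

[14] Gonçalves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. *J. Econometrics* **182** 156–173.

[15] Jiang, P., Uematsu, Y. and Yamagata, T. (2023, revised 2026). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625.

[16] Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

[17] Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* **129** 391–409.

[18] Kabanov, Yu.M., Liptser, R.Sh. and Shiryaev, A.N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* **71** 19–35.

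[19] Koltchinskii, V. and Lounici, K. (2017). Normal approximation and concentration of spectral projectors of sample covariance. *Ann. Statist.* **45** 121–157.

[20] McLeish, D.L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* **3** 829–839.

[21] Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inf. Theory* **66** 302–323.

[22] Stock, J.H. and Watson, M.W. (2002). Forecasting using principal components from a large number of predictors. *J. Amer. Statist. Assoc.* **97** 1167–1179.

[23] Zhang, L., Zhou, W. and Wang, H. (2022). Non-asymptotic properties of spectral decomposition of large Gram-type matrices and applications. *Bernoulli* **28** 1224–1249.
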